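# Information Consistency of Gaussian Process Prediction Under Arbitrary Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The log-determinant regret bound of Seeger, Kakade, and Foster for Gaussian process (GP) prediction needs a log likelihood of bounded curvature. We determine how far this requirement can be relaxed for the cumulative Kullback–Leibler risk, in regression with i.i.d. additive noise of known density. For nonzero trace-class Mercer kernels, information consistency holds exactly when one noisy observation carries finite information about a Gaussian variable. For noise of finite variance, this means finite differential entropy.**

**Under this condition, the curvature constant can be replaced by weights solving a fixed-point equation. For every kernel and design, the Bayes risk lies between one eighth of the weighted effective dimension and the weighted log determinant. For log-concave or self-decomposable noise, a variational log determinant gives the Bayes risk within a factor of 8. No fixed factor works for all densities. For Matérn kernels and covariates of bounded density and bounded support, we obtain the exact order of the risk at every function in the reproducing kernel Hilbert space, for every noise density satisfying the condition.**

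***Index Terms*—Bayesian prediction, Fisher information, Gaussian process, information consistency, irregular noise, lower bound, mutual information.**

## I. Introduction

We consider the sequential prediction of responses

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\varepsilon_i$ are independent with a known Lebesgue density $p$. All distributions are conditional on the covariates, which are either fixed or drawn independently from a law $\mu$. Write $P_f$ for the law of $y=(y_1,\dots,y_n)$. Write $P_{bs}$ for the mixture of these laws under a zero-mean GP prior with covariance function $K$, whose reproducing kernel Hilbert space (RKHS) is $\mathcal H$. The expected cumulative excess log loss of the Bayesian predictor is

$$D(f)=\mathrm D[P_f\,\|\,P_{bs}].$$

In Barron's terminology [2], the predictor is *information consistent* over $\mathcal H$ if $\mathrm E[D(f)]/n\to0$ for each $f\in\mathcal H$.

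Seeger, Kakade, and Foster [1] proved that if $-(\log p)''\le c$, then

$$D(f)\le\tfrac12\|f\|_K^2+\tfrac12\log|\boldsymbol I+c\boldsymbol K|,\qquad \boldsymbol K=(K(x_i,x_j))_{i,j}.\tag{1}$$

They derived consistency and rates from (1) and the spectrum of $K$. Their hypothesis excludes Laplace, uniform, and Gamma noise. For the last two, their proof breaks down altogether, because it averages the log loss over a Gaussian perturbation of $f$, and that average is infinite. We ask which noise densities admit consistency, and what takes the place of the log determinant.

Both answers depend on the scalar function

$$\iota(v)=\mathrm I(Z;\sqrt v\,Z+\varepsilon),$$

where $\mathrm I$ is mutual information and $Z$ is a standard normal variable independent of $\varepsilon$. For trace-class Mercer kernels, consistency is equivalent to $\iota(1)<\infty$. Under this condition alone, we prove

$$D(f)\le\|f\|_K^2+\log|\boldsymbol I+\boldsymbol{WK}|.$$

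Here $\boldsymbol W$ is diagonal with entries $w_i=2\iota(v_i)/v_i$, and the $v_i$ are the posterior variances in ordinary GP regression with noise precisions $w_i$.

Most of our work goes into lower bounds. These rest on an inequality for the information in $y$ that holds for every covariance matrix and every noise density. One consequence concerns the Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, with $\mu$ of bounded density and support. There, $\mathrm E[D(f)]$ has the order of the solution $k$ of

$$k=n\,\iota(k^{-2\nu/d}).$$

Section II contains the main result. Section III supplies tools for fixed functions and random covariates, and Section IV gives applications and examples. Related work is discussed in Section V. The longer proofs are in the Appendices.

## II. Main Result

Let $q_v$ be the density of $\varepsilon+\sqrt vZ$, let $\rho_v=-q_v'/q_v$, and let $J(v)=\int\rho_v^2q_v$ be its Fisher information. On $(0,\infty)$, the function $J$ is positive, continuous, nonincreasing, and at most $1/v$. De Bruijn's identity states that

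$$\iota(v)=\frac12\int_0^vJ(s)\,ds.\tag{2}$$

It needs no moment assumption (see Appendix I). We call $p$ *admissible* if $\iota(1)<\infty$. In that case $\iota$ is finite, concave, and strictly increasing, with $\iota(0+)=0$ and $vJ(v)\le2\iota(v)$. Otherwise $\iota(v)=\infty$ for all $v>0$.

If $\varepsilon$ has finite variance, then $\iota(v)$ is the difference between the differential entropies of $q_v$ and $p$. Admissibility then says that $p$ has finite entropy.

For $u\sim N(0,\boldsymbol K)$ and $y=u+\varepsilon$, put

$$\mathcal I(\boldsymbol K)=\mathrm I(u;y)=\min_Q\mathrm E_u\,\mathrm D[P_u\,\|\,Q].$$

This is the *Bayes risk*. For Gaussian noise of variance $1/c$, it equals the last term of (1).

For $w\in[0,\infty)^n$ and $\boldsymbol W=\operatorname{diag}w$, define

$$\boldsymbol G(w)=\boldsymbol K(\boldsymbol I+\boldsymbol{WK})^{-1},\qquad v_i(w)=\boldsymbol G(w)_{ii}.$$

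Thus $\boldsymbol G(w)$ is the covariance of $u$ given Gaussian observations with precisions $w_i$. Our regret term is

$$V(\boldsymbol K)=\inf_{w\ge0}\Big\{\frac12\log|\boldsymbol I+\boldsymbol{WK}|+\sum_{i=1}^n\iota(v_i(w))\Big\}.\tag{3}$$

Covariates of zero prior variance affect none of the quantities in the next theorem, so we delete them.

**Theorem 1 (Main Result):** Let $p$ be admissible. Let the kernel and the covariates be arbitrary, with all $\boldsymbol K_{ii}>0$.

1) For every $f\in\mathcal H$,

$$D(f)\le\|f\|_K^2+\mathcal I(\boldsymbol K)\le\|f\|_K^2+V(\boldsymbol K).$$

2) The equations

$$w_i\,v_i(w)=2\iota(v_i(w)),\qquad i=1,\dots,n,\tag{4}$$

have a unique positive solution. For this solution,

$$\frac18\operatorname{tr}\big[\boldsymbol{WK}(\boldsymbol I+\boldsymbol{WK})^{-1}\big]\le\mathcal I(\boldsymbol K)\le V(\boldsymbol K)\le\log|\boldsymbol I+\boldsymbol{WK}|.\tag{5}$$

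If, in addition, $\kappa\ge1$ satisfies $\iota(v)\le\kappa vJ(2v)$ for $0<v\le\max_i\boldsymbol K_{ii}$, then

$$\mathcal I(\boldsymbol K)\ge\frac1{8\kappa}\log|\boldsymbol I+\boldsymbol{WK}|.\tag{6}$$

3) If $p$ is log-concave or self-decomposable, then

$$\tfrac18V(\boldsymbol K)\le\mathcal I(\boldsymbol K)\le V(\boldsymbol K).\tag{7}$$

The proof occupies Appendices I and II. A variable $\varepsilon$ is *self-decomposable* if, for each $b\in(0,1)$, it has the law of $b\varepsilon$ plus an independent variable. Gamma, stable, and Student-$t$ variables have this property.

The two ends of (5) are within a factor $8[1+\log(1+\lambda_{\max}(\boldsymbol{WK}))]$ of each other. The hypothesis of (6) holds if $J(v)\asymp v^{-\gamma}$ as $v\to0$, for some $0\le\gamma<1$. In that case $\kappa$ depends only on $p$ and on a bound for the diagonal of $K$.

Under the curvature assumption of [1], we have $\rho_v'\le c$, because mixtures of log-convex functions are log-convex. Hence $J(v)=\int\rho_v'q_v\le c$. The choice $w_i=c$ in (3) then recovers (1) within a factor of two.

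## III. Analysis of the Regret Term

The lower bounds in Theorem 1 concern an average over functions. The next lemma turns bounds of this kind into bounds at each individual function.

**Lemma 1:** Let $g$ be a zero-mean Gaussian element of a finite-dimensional subspace of $\mathcal H$, and let $\boldsymbol C$ be the covariance matrix of $(g(x_i))_i$. For every noise density and every function $f$,

$$D(f)\ge\mathcal I(\boldsymbol C)-\tfrac12\mathrm E\|g\|_K^2.$$

*Proof:* Identify functions with their vectors of values at the covariates. Let $\pi(y)=\prod_ip(y_i)$, so that $P_{bs}$ has density $q(y)=\mathrm E_u\pi(y-u)$. For fixed $g$, put $N=g^T\boldsymbol K^+g\le\|g\|_K^2$. Shifting the Gaussian measure gives

$$q(y\pm g)=e^{-N/2}\,\mathrm E_u\big[\pi(y-u)e^{\mp g^T\boldsymbol K^+u}\big].$$

By Cauchy–Schwarz, $q(y+g)q(y-g)\ge e^{-N}q(y)^2$.

Now $D(f)=\mathrm E\log[\pi(\varepsilon)/q(f+\varepsilon)]$, and the negative part of this integrand is always integrable. Hence, with infinite values allowed,

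$$D(f+g)+D(f-g)\le2D(f)+\|g\|_K^2.$$

Average over $g$, and use $\mathrm E_gD(f\pm g)\ge\mathcal I(\boldsymbol C)$. ∎

For random covariates, assume that on a set of full $\mu$-measure,

$$K(x,x')=\sum_{s\ge1}\lambda_s\phi_s(x)\phi_s(x'),\qquad 0<\sum_s\lambda_s<\infty,\tag{8}$$

where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and the $\phi_s$ are orthonormal in $L_2(\mu)$. The following is the counterpart of [1, Lemma 1].

**Lemma 2:** If $p$ is admissible and (8) holds, then for every $t>0$,

$$\mathrm E[\mathcal I(\boldsymbol K)]\le\frac12\sum_{\lambda_s>t}\log\frac{\lambda_s}t+n\,\iota\Big(\sum_s\min\{\lambda_s,t\}\Big).$$

*Proof:* Let $S$ be jointly Gaussian with $u$, with $(u,S)$ independent of the noise. The chain rule and the independence of the $\varepsilon_i$ give

$$\mathrm I(u;y)\le\mathrm I(u;S)+\mathrm I(u;y\mid S)\le\mathrm I(u;S)+\sum_i\iota(\operatorname{Var}[u_i\mid S]).\tag{9}$$

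Write $u_i=\sum_s\theta_s\phi_s(x_i)$ with independent $\theta_s\sim N(0,\lambda_s)$. Whenever $\lambda_s>t$, split $\theta_s$ into independent Gaussian summands of variances $\lambda_s-t$ and $t$. Let $S$ list the first summands.

Then $\mathrm I(u;S)$ is at most the first term in the lemma, and $\operatorname{Var}[u_i\mid S]=\sum_s\min\{\lambda_s,t\}\phi_s(x_i)^2$. Jensen's inequality finishes the proof. ∎

Our last tool concerns repeated observations at a single covariate. It is proved in Appendix I.

**Lemma 3:** Let $p$ be admissible and $\theta\sim N(0,v)$. For every integer $m\ge0$,

$$\mathrm I(\theta;\theta+\varepsilon_1,\dots,\theta+\varepsilon_m)\ge\tfrac18\log\big(1+4m\,\iota(v)\big).$$

## IV. Applications to Consistency and Rates

### A. The Exact Condition for Consistency

**Theorem 2:** Assume (8). If $p$ is admissible, GP prediction is information consistent over $\mathcal H$. Otherwise, $\mathrm E[D(f)]=\infty$ for every $f\in\mathcal H$ and every $n\ge1$.

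*Proof:* For admissible $p$, Theorem 1 and Lemma 2 give

$$\limsup_n\mathrm E[D(f)]/n\le\iota\Big(\sum_s\min\{\lambda_s,t\}\Big).$$

The right-hand side vanishes as $t\to0$.

For the converse, $K(x_1,x_1)>0$ with positive probability. On this event, apply Lemma 1 to $g=ZK(\cdot,x_1)$. We have $\mathcal I(\boldsymbol C)\ge\iota(K(x_1,x_1)^2)=\infty$, while $\mathrm E\|g\|_K^2$ is finite. ∎

### B. Gaussian Kernel, Gaussian Covariates

Here $\lambda_s\le A\exp(-bs^{1/d})$ for some $A,b>0$ [1, App. II]. Suppose that $\iota(v)=O(v^\gamma)$ as $v\to0$, for some $\gamma>0$. Taking $t=n^{-2/\gamma}$ in Lemma 2 gives

$$\mathrm E[D(f)]\le\|f\|_K^2+O\big((\log n)^{d+1}\big).$$

The rate of [1] therefore extends to all such noise, including uniform and Gamma noise. The Matérn class behaves differently.

### C. Matérn Kernels

Let $K$ be the Matérn kernel with $K(x,x)=1$ and spectral density proportional to $(1+\alpha^2\|\omega\|^2)^{-\nu-d/2}$, where $\alpha,\nu>0$. For admissible $p$, let $k_n$ be the unique positive solution of

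$$k_n=n\,\iota(k_n^{-2\nu/d}).\tag{10}$$

Then $k_n\to\infty$ and $k_n/n\to0$.

**Theorem 3:** Let $K$ be a Matérn kernel, and let $\mu$ have bounded density and bounded support. There are constants $C_1,C_2,C_3>0$, depending only on $K$ and $\mu$, such that the following hold for every admissible $p$ and every $n$ with $C_3\le k_n\le n$.

1) For every $f\in\mathcal H$,

$$C_1k_n\le\mathrm E[D(f)]\le\|f\|_K^2+C_2k_n.$$

2) For every prediction strategy $Q$, there is an $f\in\mathcal H$ with

$$\mathrm E\,\mathrm D[P_f\,\|\,Q]\ge\|f\|_K^2+C_1k_n.$$

The proof is in Appendix III. By part 1), no sharper analysis of the GP predictor can reduce the order $k_n$. By part 2), no other predictor has a bound of the same form with a regret term of smaller order.

The table lists some cases, which are verified in Appendix IV.

| Noise | Order of $\iota(v)$ as $v\to0$ | Order of $\mathrm E[D(f)]$ |
|---|---|---|
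| Finite Fisher information | $v$ | $n^{d/(2\nu+d)}$ |
| Gamma, shape $2$ | $v\log(1/v)$ | $(n\log n)^{d/(2\nu+d)}$ |
| Gamma, shape $a<2$ | $v^{a/2}$ | $n^{d/(a\nu+d)}$ |
| Uniform | $v^{1/2}$ | $n^{d/(\nu+d)}$ |

By (2) and (10), the order in the first row is attained only if the Fisher information $J(0+)$ is finite.

### D. Three Limits to Further Improvement

The following examples are constructed in Appendix IV.

*Example 1 (admissibility implies no rate):* In the setting of Theorem 3, let $\delta_n\to0$ be arbitrary. There is a continuous noise density, lying between $1/2$ and $3/2$ times the standard normal density, such that $\mathrm E[D(f)]/n\ge\delta_n$ for all large $n$ and all $f\in\mathcal H$.

*Example 2 (the spectrum does not determine the rate):* For each pair $K,\mu$ in Theorem 3, there is another pair with the same eigenvalues and the same unit diagonal whose risk under uniform noise is $O(n^{d/(2\nu+d)})$ at each function of its RKHS. The Matérn risk has the larger order $n^{d/(\nu+d)}$.

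*Example 3 (some hypothesis is needed in (6) and (7)):* For each $n$, there are a smooth positive admissible density and an $n\times n$ covariance matrix with $\mathcal I(\boldsymbol K)\le\log n+4$ and $V(\boldsymbol K)\ge c_0n$. The constant $c_0>0$ is absolute.

## V. Conclusion

For additive noise, bounded curvature can be weakened to admissibility and no further. The regret term then involves $\iota$ evaluated at posterior variances, rather than a derivative of $\log p$.

Our results concern expected loss. The bound of [1] also holds for individual sequences and for nonadditive likelihoods, and we make no claim in those settings. We do not know whether (7), with another absolute constant, extends to all unimodal densities.

For Gaussian noise, van der Vaart and van Zanten [5] obtained information rates for functions outside the RKHS. Janz, Akhavan, and Tsybakov [6] recently found the sharp order of the log determinant over worst-case designs, which is $n^{d/(2\nu+d)}$ for Matérn kernels. Removing the logarithm from the Matérn rate of [1] under bounded curvature is therefore not new. Wang and Shi [7] carried the argument of [1] over to exponential-family functional data, again through a second-order expansion.

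For general models, Haussler and Opper [8] and Yang and Barron [9] bound cumulative risk through distances between experts and metric entropy. Exponents of the form $a\nu+d$ are familiar from estimation with one-sided errors [10]. Reiß and Schmidt-Hieber [11] study posterior contraction for Gaussian priors in a related boundary model. Barbier *et al.* [12] compute the limiting mutual information for general output channels when the design matrix has independent entries. To our knowledge, the dimension-free bounds (5)–(7) for arbitrary covariance matrices, the criterion of Theorem 2, and the rate (10) for all admissible densities are new.

Several ingredients have precedents. Smoothed scores and smoothed Fisher information are used for location estimation by Gupta *et al.* [13]. For power-law $\iota$, equation (4) is a ridge version of the equation for Lewis weights [14], and we solve it by the monotone iteration of Yates [15]. Diagonal precisions also parameterize the variational Gaussian approximation [16]. Lemma 1 adapts the classical shift inequality for Gaussian measures (see [17]), and Lemma 2 uses reverse water-filling.

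## Appendix I: An Information Inequality Along Paths

Assume that all $\boldsymbol K_{ii}>0$. Writing $\boldsymbol K=\boldsymbol{AA}^T$, we have $\boldsymbol G=\boldsymbol A(\boldsymbol I+\boldsymbol A^T\boldsymbol{WA})^{-1}\boldsymbol A^T$. It follows that $v_i>0$ and

$$\frac{\partial v_i}{\partial w_j}=-\boldsymbol G_{ij}^2,\qquad\frac{\partial}{\partial w_j}\log|\boldsymbol I+\boldsymbol{WK}|=v_j,\tag{11}$$

$$\boldsymbol W^{1/2}\boldsymbol G\boldsymbol W^{1/2}\preceq\boldsymbol I,\qquad v_i(tw)\ge v_i(w)/t\quad(t\ge1).\tag{12}$$

Let $S_w=\boldsymbol W^{1/2}u+\xi$, where $\xi$ is an independent standard normal vector. Since $S_w$ and $y$ are independent given $u$,

$$\Psi(w):=\mathrm I(S_w;y)=\mathrm I(u;S_w)-\mathrm I(u;S_w\mid y),\qquad0\le\Psi(w)\le\mathcal I(\boldsymbol K).$$

We use the I-MMSE identity [3] in conditional form. If $X$ has finite variance and the standard normal variable $Z$ is independent of $(X,U)$, then

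$$\mathrm I(X;\sqrt tX+Z\mid U)=\frac12\int_0^t\mathrm E\operatorname{Var}[X\mid\sqrt sX+Z,U]\,ds.$$

Apply it to $X=u_j$, first with $U$ consisting of the other coordinates of $S_w$, and then with $y$ added to $U$. By the chain rule, $\Psi$ is an indefinite integral in $w_j$ of $\Delta_j/2$, where

$$\Delta_j(w)=\operatorname{Var}[u_j\mid S_w]-\mathrm E\operatorname{Var}[u_j\mid S_w,y].$$

The residual $r=u-\mathrm E[u\mid S_w]$ has law $N(0,\boldsymbol G)$, and $(r,\varepsilon)$ is independent of $S_w$. Therefore

$$\Delta_j(w)=\mathrm E\big[\mathrm E[r_j\mid r+\varepsilon]^2\big].\tag{13}$$

In particular, $\Psi$ is nondecreasing in each coordinate.

For $n=1$ and residual variance $s$, we have $\mathrm E[r\mid r+\varepsilon]=s\rho_s(r+\varepsilon)$, so $\Delta_1=s^2J(s)$. Also $ds=-s^2dw$. As $w\to\infty$, lower semicontinuity of mutual information gives $\Psi(w)\to\mathrm I(u;y)$. This proves (2).

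**Lemma 4:** For any noise density, define

$$\beta_i(w)=\frac{w_i\,J(2v_i)}{w_i+J(v_i)},\qquad v_i=v_i(w).$$

If $0\le w\le w'$ coordinatewise, then

$$\Psi(w')-\Psi(w)\ge\frac12\int\sum_i\beta_i\,(-dv_i),$$

where the integral is taken along the segment from $w$ to $w'$.

*Proof:* Fix $w$. We bound (13) by correlating $r_j$ with a linear combination of the statistics

$$T_i=\rho_{2v_i}(r_i+\varepsilon_i+\sqrt{v_i}\,\zeta_i),$$

where the $\zeta_i$ are new independent standard normal variables. They satisfy $\mathrm ET_i=0$ and $\mathrm ET_i^2=J(2v_i)$.

Writing $v=v_i$, the conditional mean of $T_i$ is

$$g_i(x)=\mathrm E[T_i\mid r_i=x]=\int\rho_{2v}(t)q_v(t-x)\,dt.$$

Locally uniformly in $x$, both $q_v(t-x)$ and $|q_v'(t-x)|$ are bounded by a multiple of $q_{2v}(t)$, because this is true of the Gaussian kernels. We may therefore differentiate:

$$g_i'(x)=\int\rho_{2v}(t)\rho_v(t-x)q_v(t-x)\,dt.$$

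Cauchy–Schwarz gives $g_i'(x)^2\le J(v)\int\rho_{2v}(t)^2q_v(t-x)\,dt$. Averaging over $x\sim N(0,v)$ turns $q_v(t-x)$ into $q_{2v}(t)$, and likewise for the derivatives. Hence

$$\mathrm E[g_i'(r_i)]=J(2v_i),\qquad\mathrm E[g_i'(r_i)^2]\le J(v_i)J(2v_i).\tag{14}$$

Gaussian integration by parts now yields

$$\mathrm E[r_jT_i]=\boldsymbol G_{ij}J(2v_i).\tag{15}$$

Let $b\in\mathbb R^n$ vanish wherever $w$ does, and put $z_i=b_ig_i'(r_i)$. The $T_i$ are independent given $r$. The law of total variance, the Gaussian Poincaré inequality, (12), and (14) give

$$\begin{aligned}\operatorname{Var}[b^TT]&\le\sum_ib_i^2J(2v_i)+\operatorname{Var}\Big[\sum_ib_ig_i(r_i)\Big]\\&\le\sum_ib_i^2J(2v_i)+\mathrm E[z^T\boldsymbol Gz]\\&\le\sum_{i:\,w_i>0}b_i^2J(2v_i)\Big(1+\frac{J(v_i)}{w_i}\Big).\end{aligned}$$

Choose $b_i=\boldsymbol G_{ij}\beta_i/J(2v_i)$, and set $\ell_j=\sum_i\boldsymbol G_{ij}^2\beta_i$. Then $\operatorname{Var}[b^TT]\le\ell_j$, while (15) gives $\mathrm E[r_j\,b^TT]=\ell_j$. In the last expectation, $r_j$ may be replaced by $\mathrm E[r_j\mid r+\varepsilon]$. Cauchy–Schwarz and (13) therefore imply $\Delta_j\ge\ell_j$.

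Consequently, $\Psi$ increases by at least $\frac12\int\sum_j\ell_j\,dw_j$ along every increasing staircase path. The $\ell_j$ are continuous, so the inequality passes to the segment by approximation. Finally, (11) gives $\sum_j\ell_j\,dw_j=-\sum_i\beta_i\,dv_i$. ∎

*Proof of Lemma 3:* Let $m\ge1$. Take $\boldsymbol K=v\boldsymbol1\boldsymbol1^T$ of size $m$, and let all the weights equal $t$. The common residual variance is $s=(1/v+mt)^{-1}$. When $s\le v/2$, we have $1/t\le2ms$, and so

$$J(s)/t\le2msJ(s)\le4m\,\iota(2s).$$

Since $\frac d{ds}\iota(2s)=J(2s)$, Lemma 4 gives

$$\mathcal I(\boldsymbol K)\ge\frac12\int_0^{v/2}\frac{mJ(2s)}{1+4m\,\iota(2s)}\,ds=\frac18\log(1+4m\,\iota(v)).\qquad∎$$

## Appendix II: Proof of Theorem 1

*Part 1).* We compare two joint laws for a pair $(u',y)$.

- Under the first, $u'\sim N(f,\boldsymbol K/2)$ and, independently, $y=f+\varepsilon$.
- Under the second, $y=u'+u''+\varepsilon$, where $u'$ and $u''$ are independent with law $N(0,\boldsymbol K/2)$.

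The marginals of $y$ are $P_f$ and $P_{bs}$. The divergence between the marginals of $u'$ is $f^T\boldsymbol K^+f\le\|f\|_K^2$.

Given $u'$, subtract $u'$ from $y$. The two conditional laws become those of $(f-u')+\varepsilon$ and $u''+\varepsilon$. Under the first law, $f-u'$ is distributed as $u''$, so the average conditional divergence is exactly $\mathcal I(\boldsymbol K/2)$. Data processing and the chain rule give

$$D(f)\le\|f\|_K^2+\mathcal I(\boldsymbol K/2).$$

Under the second law, $\mathcal I(\boldsymbol K/2)=\mathrm I(u'';y\mid u')\le\mathrm I(u',u'';y)=\mathcal I(\boldsymbol K)$. Finally, (9) with $S=S_w$ gives $\mathcal I(\boldsymbol K)\le V(\boldsymbol K)$.

*A fixed point.* For the other two parts, let $H$ be a continuous nonincreasing function such that $vH(v)$ is nondecreasing and

$$J(v)\le H(v)\le2\iota(v)/v.$$

The map $\Phi(w)_i=H(v_i(w))$ is positive, continuous, and order preserving. By (12), as $t\to\infty$,

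$$\Phi(t\boldsymbol1)_i\le H(v_i(\boldsymbol1)/t)\le\frac{2t\,\iota(v_i(\boldsymbol1)/t)}{v_i(\boldsymbol1)}=o(t).$$

Thus $\Phi(t\boldsymbol1)\le t\boldsymbol1$ for some $t$. The iterates $w^{(0)}=0$, $w^{(k+1)}=\Phi(w^{(k)})$ increase and are bounded, so they converge to a positive fixed point $w^*$. Put

$$v_i^*=v_i(w^*),\qquad L=\log|\boldsymbol I+\boldsymbol W^*\boldsymbol K|,\qquad B=\sum_i\iota(v_i^*).$$

Then $V(\boldsymbol K)\le L/2+B$ and $\sum_iw_i^*v_i^*\le2B$.

*The path beyond the fixed point.* For $t\ge1$,

$$J(v_i(tw^*))\le H(v_i^*/t)\le tH(v_i^*)=tw_i^*.$$

Hence $\beta_i\ge J(2v_i)/2$ along this ray. By (12), each $v_i$ tends to zero along it. Lemma 4 gives

$$\mathcal I(\boldsymbol K)-\Psi(w^*)\ge\frac14\sum_i\int_0^{v_i^*}J(2v)\,dv=\frac14\sum_i\iota(2v_i^*)\ge\frac B4.\tag{16}$$

*The path up to the fixed point.* Suppose also that, for some $\kappa\ge1$,

$$H(v)\le2\kappa J(2v)\qquad\text{for }0<v\le\max_i\boldsymbol K_{ii}.\tag{17}$$

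On the segment from $w^{(k)}$ to $w^{(k+1)}$, we have $w\le\Phi(w^{(k)})\le\Phi(w)$. Thus $w_i+J(v_i)\le2H(v_i)$, and so $\beta_i\ge w_i/(4\kappa)$. By (11),

$$-\sum_iw_i\,dv_i=d\Big(\log|\boldsymbol I+\boldsymbol{WK}|-\sum_iw_iv_i\Big).$$

Sum Lemma 4 over the first $k$ segments, use $\Psi(w^*)\ge\Psi(w^{(k)})$, and let $k\to\infty$. This gives $\Psi(w^*)\ge(L-2B)/(8\kappa)$. Adding (16), we obtain

$$\mathcal I(\boldsymbol K)\ge L/(8\kappa).\tag{18}$$

*Part 2).* Take $H(v)=2\iota(v)/v$, so that the fixed points are the solutions of (4). Then $2B=\operatorname{tr}[\boldsymbol W^*\boldsymbol G(w^*)]\le L$. Hence (5) follows from (16), and (6) follows from (18).

For uniqueness, let $w$ and $w'$ be solutions with $t=\max_iw_i'/w_i>1$. Since $vH(v)$ is strictly increasing,

$$w_i'\le H(v_i(tw))\le H(v_i(w)/t)<tw_i$$

for all $i$. This contradicts the definition of $t$.

*Part 3).* We first show that $vJ(v)$ is nondecreasing.

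If $p$ is log-concave, so is $q_v$, and $0\le\rho_v'\le1/v$. The upper bound holds for every mixture of Gaussians of variance $v$. McKean's identity [4] states that $J'(v)=-\int(\rho_v')^2q_v$. Since $\int\rho_v'q_v=J(v)$, it follows that $J'(v)\ge-J(v)/v$.

If $p$ is self-decomposable, then $\varepsilon+b\sqrt vZ$ has the law of $b(\varepsilon+\sqrt vZ)$ plus an independent variable. Convolution does not increase Fisher information, so $J(b^2v)\le b^{-2}J(v)$ for $0<b<1$.

In both cases we may take $H=J$, and (17) holds with $\kappa=1$. By (16) and (18), $V(\boldsymbol K)\le L/2+B\le8\mathcal I(\boldsymbol K)$. ∎

## Appendix III: The Matérn Class

We prove Theorem 3. All constants in this appendix depend only on $K$ and $\mu$.

*Upper bound.* Put $\tau=1+2\nu/d$. By [1, Theorem 2 and Sec. IV-C], $\lambda_s\le As^{-\tau}$ for some $A$. For $t=Ak_n^{-\tau}$, comparison with integrals gives

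$$\sum_{\lambda_s>t}\log\frac{\lambda_s}t\le\tau k_n,\qquad\sum_s\min\{\lambda_s,t\}\le\frac{A\tau}{\tau-1}k_n^{-2\nu/d}.$$

Lemma 2, the concavity of $\iota$, and (10) yield $\mathrm E[\mathcal I(\boldsymbol K)]\le C_2k_n$. Now apply part 1) of Theorem 1.

*Lower bounds.* Partition $\mathbb R^d$ into grid cubes of side $h\le1$. At most $A_1h^{-d}$ of them meet the support of $\mu$. The cubes of mass less than $a_1h^d$, where $a_1=1/(2A_1)$, therefore carry at most half the mass. Since the density is bounded, at least a constant multiple of $h^{-d}$ cubes have mass at least $a_1h^d$.

Retain a largest residue class of these cubes modulo 3. This leaves $M\ge a_2h^{-d}$ cubes whose concentric triples have disjoint interiors.

Fix a smooth function that equals one on the unit cube and is supported inside its triple. Let $\psi_1,\dots,\psi_M$ be its translated and rescaled copies on the retained cubes. The squared RKHS norm is a constant multiple of

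$$\int|\hat f(\omega)|^2(1+\alpha^2\|\omega\|^2)^{\nu+d/2}\,d\omega,$$

so scaling gives $\|\psi_j\|_K^2\le A_2h^{-2\nu}$.

Let $\eta\in(0,1]$ be a constant, to be chosen below. Set

$$h^{-d}=\eta k_n,\qquad v=\eta h^{2\nu},\qquad g=\sum_j\theta_j\psi_j,$$

with independent $\theta_j\sim N(0,v)$. Taking $C_3=1/\eta$ ensures that $h\le1$. We have $\mathrm E\|g\|_K^2\le A_2\eta M$. Also $v\ge\eta k_n^{-2\nu/d}$, so concavity and (10) give

$$\iota(v)\ge\eta k_n/n=1/(nh^d).\tag{19}$$

Let $m_j$ count the covariates in the $j$th cube. It is binomial, with mean at least $a_1nh^d\ge a_1/\eta$, where we used $k_n\le n$. If $\eta\le a_1/8$, Chebyshev's inequality shows that $m_j\ge a_1nh^d/2$ with probability at least $1/2$.

Given the covariates, the responses in different retained cubes form independent experiments of the kind in Lemma 3. Let $\boldsymbol C$ be the covariance matrix of $(g(x_i))_i$. Discarding all other responses and using (19), we get

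$$\mathrm E[\mathcal I(\boldsymbol C)]\ge\frac18\sum_j\mathrm E\log(1+4m_j\iota(v))\ge a_3M,\qquad a_3=\frac{\log(1+2a_1)}{16}.$$

The constant $a_3$ does not depend on $\eta$. Choose $\eta=\min\{1,\,a_1/8,\,a_3/(2A_2)\}$. Then

$$\mathrm E[\mathcal I(\boldsymbol C)]-\mathrm E\|g\|_K^2\ge a_3M/2\ge C_1k_n,\qquad C_1=a_2a_3\eta/2.$$

Lemma 1 now gives the lower bound in part 1).

For any strategy $Q$ and any covariates, $\mathrm E_g\mathrm D[P_g\,\|\,Q]\ge\mathcal I(\boldsymbol C)$. The law of $g$ does not depend on the covariates, so some realization of $g$ satisfies part 2). ∎

## Appendix IV: The Examples

*The table.* The first row follows from (2). For Gamma noise, let $p(t)\propto t^{a-1}e^{-t}$ on $t>0$, and put $\sigma=\sqrt v\to0$.

Let $\chi$ be zero below $\sigma$, one above $2\sigma$, and linear in between. Split $p=(1-\chi^2)p+\chi^2p$. The functional $q\mapsto\int(q')^2/q$ is subadditive and does not increase under convolution. The first piece has mass $O(\sigma^a)$, so it contributes $O(\sigma^{a-2})$ to $J(v)$. The second contributes at most

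$$\int p\,(2\chi'+\chi p'/p)^2=O\Big(1+\sigma^{a-2}+\int_\sigma^1t^{a-3}dt\Big).$$

This gives the upper bounds.

For $a<2$, Cauchy–Schwarz gives the matching lower bound

$$J(v)\ge\frac{q_v(0)^2}{\int_{-\infty}^0q_v}\asymp\frac{\sigma^{2a-2}}{\sigma^a}.$$

For $a=2$ and small $\sigma$, we have $q_v(t)\le2t$ and $q_v'(t)\ge1/5$ on $[\sigma,1/4]$. Hence $J(v)$ is at least a constant multiple of $\log(1/\sigma)$. Uniform noise is treated like the case $a=1$, with a cutoff at each endpoint. Equations (2) and (10) give the entries of the table.

*A Fourier bound.* Let $X=\sqrt vZ$ and $Y=X+\varepsilon$, and let $\hat p$ be the characteristic function of the noise. Apply Pinsker's inequality to the test function $e^{i\omega(Y-X)}$, under the joint law and under the product of the marginals. The result is

$$\iota(v)\ge\tfrac12|\hat p(\omega)|^2(1-e^{-v\omega^2})^2.\tag{20}$$

*Example 1.* Let $\varphi$ be the standard normal density, and put

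$$p(t)=\varphi(t)\Big(1+\sum_{j\ge1}2^{-j-1}\sin\omega_jt\Big),\qquad\omega_j\ge1.$$

This is a continuous density of finite variance and finite entropy. Every integral $\int\varphi(t)\sin(\omega_jt)\sin(\omega_lt)\,dt$ is nonnegative, and it is at least $1/4$ for $l=j$. Thus $|\hat p(\omega_j)|\ge2^{-j-3}$. By (20), $\iota(v)\ge a_04^{-j}$ for $v\ge\omega_j^{-2}$, with $a_0>0$ absolute.

Choose increasing integers $n_j$ such that $\delta_n\le C_1a_04^{-j}$ for $n\ge n_j$. This is possible because $C_1$ does not depend on $p$. Put $\omega_j=n_{j+1}^{\nu/d}$. For large $j$ and $n_j\le n\le n_{j+1}$, Theorem 3 gives

$$\mathrm E[D(f)]/n\ge C_1\iota(k_n^{-2\nu/d})\ge C_1\iota(n^{-2\nu/d})\ge\delta_n.$$

*Example 2.* The Matérn eigenvalues sum to one. On the positive integers, take $\mu(\{s\})=\lambda_s$ and $K(s,s')=1_{\{s=s'\}}$. This pair has the same eigenvalues.

Under uniform noise, a site observed $m\ge1$ times contributes at most $\log m+m\,\iota(m^{-2})\le A\log(1+m)$ to $\mathcal I(\boldsymbol K)$, for a constant $A$. To see this, choose the residual variance $m^{-2}$ in (3). The sites are independent, so Jensen's inequality gives

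$$\mathrm E[\mathcal I(\boldsymbol K)]\le A\sum_s\log(1+n\lambda_s)=O(n^{d/(2\nu+d)}).$$

Part 1) of Theorem 1 completes the example.

*Example 3.* Take $\boldsymbol K=e^n\boldsymbol1\boldsymbol1^T$ and $p(t)=T^{-1}\varphi(t/T)(1+\frac12\sin t)$, with $T\ge1$. Then $|\hat p(1)|\ge1/8$, so (20) bounds $\iota(1)$ below by a positive absolute constant. All residual variances have a common value $v$, and

$$V(\boldsymbol K)=\inf_{0<v\le e^n}\big\{\tfrac12\log(e^n/v)+n\,\iota(v)\big\}\ge n\min\{\tfrac12,\iota(1)\}.$$

The prior is carried by constant functions $\theta\sim N(0,e^n)$. Let $Q$ be the uniform mixture of $P_{\theta'}$ over $\theta'\in\{2\pi j/n:0\le j<n\}$. For each $\theta$, choose $\theta'$ so that $\delta=\theta-\theta'$ is within $\pi/n$ of $2\pi\mathbb Z$. The function $\log(1+\frac12\sin t)$ is periodic and 1-Lipschitz, and $\mathrm E|\varepsilon|\le3T/2$. Therefore

$$\mathrm D[P_\theta\,\|\,Q]\le\log n+\mathrm D[P_\theta\,\|\,P_{\theta'}]\le\log n+\pi+n\,\frac{3T|\delta|+\delta^2}{2T^2}.$$

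Averaging over $\theta$ and taking $T$ large gives $\mathcal I(\boldsymbol K)\le\log n+4$.
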